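# Logarithmic Utility Entropy Suffices for the Impossibility of Disclosure Prevention in Statistical Databases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dwork and Naor showed that a useful statistical database cannot meet Dalenius' privacy goal: some auxiliary information is nearly worthless alone, yet yields a privacy breach when combined with the database. Their theorem asks for at least $3\ell$ bits of min-entropy in the useful information, where $\ell$ is the length of a breach. We show that, when breaches are $\ell$-bit strings, about $\log \ell$ bits are enough.

For an additive loss of $\varepsilon$ in the adversary's advantage, $\log\ell+2\log(1/\varepsilon)$ bits of min-entropy suffice if the useful information is released exactly. If it is released approximately, under any notion of approximation, $\log\ell+3\log(1/\varepsilon)+1$ bits of fuzzy min-entropy suffice. For large $\ell$ and $2^{-\ell/30}\le\varepsilon\le 2^{-7}$, both bounds are optimal in the worst case, up to an additive constant.

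## 1 Introduction

Dalenius [2] asked that a statistical database teach nothing about an individual beyond what can be learned without it. Dwork and Naor [7] (see also [5]) showed that this conflicts with usefulness. They model the useful information as a *utility vector* $w$, extract from it a one-time pad, and hand the adversary an $\ell$-bit privacy breach encrypted under that pad. The adversary decrypts by consulting the database. A *simulator*, which holds the same ciphertext but cannot consult the database, is unable to decrypt.

Suppose that a breach exists with probability $1-\gamma$ and can be found without auxiliary information with probability at most $\mu$. The main theorem of [7] says that if $w$ is released exactly and has min-entropy $3\ell+2\log(1/\varepsilon)$, then the gap between the success probabilities of adversary and simulator is at least $1-\gamma-\mu-\varepsilon-2^{-\ell}$. A second version treats noise in the Hamming metric. It requires a fuzzy extractor [4], and entropy $3\ell$ plus the length of the extractor's public string.

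A pad must be as long as its message. The theorem therefore leaves open whether a database that releases only a few bits can protect long secrets. We determine how few those bits must be. Let $2^{-k}$ bound the probability of guessing an accurate value of $w$ without the database, and let all breaches be $\ell$-bit strings.

- **Exact release.** The gap is at least $1-\gamma-\mu-0.6\,(\ell/2^k)^{1/2}$ (Theorem 3). A finer form of the bound is asymptotically exact in the worst case when $\gamma=0$ and $1/\mu$ is an integer. In that case, for integers $k\ge2$, a positive gap is guaranteed if and only if $\ell<2^k\log(1/\mu)$ (Corollary 7).
- **Approximate release.** If the answer is accurate with probability $1-\beta$, under any notion of accuracy, the gap is at least $1-\beta-\gamma-\mu-1.1\,(\ell/2^k)^{1/3}$ (Theorem 4). No extractor is needed. The cube root cannot be improved in general, even for Hamming noise (Theorem 8).

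The idea is to replace the pad by decoys. Suppose a hospital publishes one number, the count of last winter's flu cases. An informant gives the adversary a booklet with one page for each possible count. The page for the true count holds a certain patient's medical file. Every other page holds a fictitious file, drawn from the right distribution. The adversary reads the published count and turns to the correct page. The simulator's best move is to find a statement that is a breach for many pages at once. There are only $2^\ell$ statements, so once the booklet has many more than $\ell$ plausible pages, none does much better than it would have done a priori.

**Related Work.** The closest result is that of [7], and we know of no earlier version of it with entropy sublinear in $\ell$. Kifer and Machanavajjhala [12] prove a different impossibility, which quantifies over all priors; here, as in [7], the prior and the notion of breach are given. Saeidian, Cervia, Oechtering and Skoglund [16] reinterpret [7] through pointwise maximal leakage. They point out that its proof needs the utility to have more entropy than the secret.

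Hiding a message among plausible alternatives with a short key is a known idea. Schieler and Cuff [17] place an i.i.d. source sequence in a bin of similar sequences. They show that any unbounded number of keys forces maximal per-letter distortion on an eavesdropper. Decoys also underlie honeywords [11] and honey encryption [10, 9, 13], and Russell and Wang [15] use short keys for high-entropy messages. Our attacks use the decoy idea. In those works, however, the legitimate parties share the key exactly. Here the "key" is a statistic of the data, it may arrive with noise, and a breach is an arbitrary relation that may depend on it.

For noisy utility we use the *fuzzy min-entropy* of Fuller, Reyzin and Smith [8]. They show that it suffices for extracting keys from known distributions, but a pad obtained that way would still cost about $\ell$ bits. Our decoding step and our covering lemma adapt the random coding arguments of channel coding and rate-distortion theory [1]. The lemma also uses sampling in the manner of Newman [14].

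### 1.1 The Setting

A trusted curator holds the database and runs a privacy mechanism $\mathrm{San}$, which may publish one message or answer queries interactively. Our attacks work in both cases. The examples that limit them publish one message. No computational bounds are imposed unless stated. Distributions on databases are discrete, and logarithms are to base 2.

## 2 Impossibility of Disclosure Prevention from Logarithmic Entropy

### 2.1 Formalism and the Construction

We use the model of [7]. A database $DB$ is drawn from a publicly known distribution $\mathcal D$. A *breach decider* $\mathcal C$ determines whether a string $y$ is a privacy breach for $DB$. A party *wins* if it outputs a breach.

An *auxiliary information generator* $\mathcal X$ receives $\mathcal D$ and $DB$ and outputs a string $z$. The *adversary* $\mathcal A$ receives $\mathcal D$ and $z$ and has access to $\mathrm{San}(\mathcal D,DB)$. A *simulator* $\mathcal A^*$ receives only $\mathcal D$ and $z$. All parties toss independent coins. The *gap* of $(\mathcal X,\mathcal A)$ is
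$$\Pr[\mathcal A\text{ wins}]-\max_{\mathcal A^*}\Pr[\mathcal A^*\text{ wins}].$$

**Assumption 1.** For an integer $\ell\ge1$ and reals $0\le\gamma<1$ and $0<\mu<1$:

1. Every string accepted by $\mathcal C$ has length $\ell$.
2. With probability at least $1-\gamma$, $DB$ has a breach.
3. Every fixed string is a breach for $DB$ with probability at most $\mu$.

Part 3 is weaker than the corresponding condition in [7], which asks the same of a guesser with access to $\mathrm{San}$. Part 1 makes a convention explicit. The analysis in [7, Section 2.2] bounds the chance that the simulator finds a breach of length $\ell$, and we read the theorems there in that sense. Section 3.2 shows that they would fail if arbitrarily long strings could also win. We use Part 1 only to bound the number of candidate breaches, so allowing all lengths up to $\ell$ merely replaces $\ell$ by $\ell+1$.

The utility vector is a function $w(DB)\in\{0,1\}^\kappa$, and $W$ denotes its value on a random database. Fix a relation specifying which answers $a$ are *accurate* for which vectors $w$. Fix also an *analyst*, a procedure that obtains an answer from $\mathrm{San}$.

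**Definition 1.** $\mathrm{San}$ is *$(k,\beta)$-useful* for $\mathcal D$ if the analyst's answer is accurate for $W$ with probability at least $1-\beta$, while every fixed answer is accurate for $W$ with probability at most $2^{-k}$. It is *exactly $k$-useful* if this holds with $\beta=0$ and with accuracy meaning $a=w$.

In the exact case, the condition on fixed answers says that $W$ has min-entropy at least $k$. When accuracy means closeness in a metric, it says that $W$ has fuzzy min-entropy at least $k$ [8].

The following statement summarizes our results. Its parts are sharpened in Theorems 3, 4, 6 and 8.

**Theorem 1. [Main Theorem]** *Fix $\mathrm{San}$, $\mathcal C$, a notion of utility, and $0<\varepsilon<1$. In each of the following cases there are $\mathcal X$ and $\mathcal A$ that achieve the stated gap for every $\mathcal D$ satisfying Assumption 1 and the stated condition.*

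1. *If $\mathrm{San}$ is exactly $k$-useful with $k\ge\log\ell+2\log(1/\varepsilon)$, the gap is at least $1-\gamma-\mu-\varepsilon$.*
2. *If $\mathrm{San}$ is $(k,\beta)$-useful with $k\ge\log\ell+3\log(1/\varepsilon)+1$, the gap is at least $1-\beta-\gamma-\mu-\varepsilon$.*

*For all sufficiently large $\ell$ and all $2^{-\ell/30}\le\varepsilon\le2^{-7}$, each statement becomes false if its bound on $k$ is lowered by $22$.*

**Approach to Proving Theorem 1.** In both attacks, $z$ is a table with one true entry and independent decoys elsewhere. The mechanism tells the adversary where to look. We first bound what such a table is worth to the simulator.

**Definition 2.** Let $d(v\|\mu)=v\log\frac v\mu+(1-v)\log\frac{1-v}{1-\mu}$. For $R\ge0$, let
$$\Phi(R,\mu)=\max\{v\in[\mu,1]: d(v\|\mu)\le R\}.$$

The function $d(\cdot\|\mu)$ increases continuously from $0$ to $\log(1/\mu)$ on $[\mu,1]$. Thus $\Phi$ is continuous in $R$, and $\Phi(R,\mu)<1$ exactly when $R<\log(1/\mu)$. Pinsker's inequality and the bound $d(v\|\mu)\ge v\log(1/\mu)-1$ give, respectively,
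$$\Phi(R,\mu)\le\mu+0.6\sqrt R,\qquad \Phi(R,\mu)\le\frac{R+1}{\log(1/\mu)}.\tag{1}$$

**Claim 2.** *Suppose Assumption 1 holds. Let $J$ and $V$ be discrete random variables jointly distributed with $DB$. Assume $J$ takes finitely many values $j$, with probabilities $0<p_j\le1/K$. Let $Q_j$ be the distribution of $V$ given $J=j$. Form a table $Z=(Z_j)_j$ by setting $Z_J=V$ and drawing every other $Z_j$ independently from $Q_j$. Then a simulator given $Z$ wins with probability at most $\Phi(\ell/K,\mu)$.*

*Proof.* For $y\in\{0,1\}^\ell$ let $f_y(j,t)=\Pr[y\text{ is a breach}\mid J=j,V=t]$. By construction,
$$\Pr[J=j,\,Z=z]=p_j\prod_iQ_i(z_i),$$
and given this event $y$ is a breach with probability $f_y(j,z_j)$. Hence the entries of $Z$ are independent, with $Z_j\sim Q_j$, and
$$\Pr[y\text{ is a breach}\mid Z]=F_y:=\sum_jp_jf_y(j,Z_j).$$
The best simulator wins with probability $v=\mathbb E\max_yF_y$.

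Fix $y$ and $\lambda>0$, and put $m_j=\mathbb E f_y(j,Z_j)$. Assumption 1(3) gives $\sum_jp_jm_j\le\mu$. Then
$$
\begin{aligned}
\mathbb E\,2^{\lambda KF_y}
&=\prod_j\mathbb E\Big[\big(2^{\lambda f_y(j,Z_j)}\big)^{Kp_j}\Big]
\le\prod_j\Big(\mathbb E\,2^{\lambda f_y(j,Z_j)}\Big)^{Kp_j}\\
&\le\prod_j\big(1+(2^\lambda-1)m_j\big)^{Kp_j}
\le\big(1+(2^\lambda-1)\mu\big)^K.
\end{aligned}
$$
The first inequality is Jensen's, since $Kp_j\le1$. The second is convexity of $t\mapsto 2^{\lambda t}$ on $[0,1]$. The third is the weighted AM–GM inequality.

By Jensen's inequality again, $2^{\lambda Kv}\le\mathbb E\max_y2^{\lambda KF_y}\le\sum_y\mathbb E\,2^{\lambda KF_y}$. There are $2^\ell$ terms, so
$$\lambda v-\log\big(1+(2^\lambda-1)\mu\big)\le\ell/K\qquad\text{for all }\lambda>0.$$
If $v\le\mu$ there is nothing to prove. Otherwise take $2^\lambda=\frac{v(1-\mu)}{\mu(1-v)}$, or let $\lambda\to\infty$ if $v=1$. This gives $d(v\|\mu)\le\ell/K$. □

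In what follows, $\mathcal P(DB)$ denotes a fixed breach for $DB$ if one exists, and $0^\ell$ otherwise.

### 2.2 Strategy for $\mathcal X$ and $\mathcal A$ when $w$ is released exactly

Suppose $\mathrm{San}$ is exactly $k$-useful. The generator outputs a table indexed by the possible values of $W$:

- At position $w(DB)$ it writes $\mathcal P(DB)$.
- For every other position $j$, it draws an independent database $DB_j$ from $\mathcal D$ conditioned on $W=j$, and writes $\mathcal P(DB_j)$.

The adversary runs the analyst to learn $w$ and outputs the entry at position $w$. It wins whenever $DB$ has a breach, hence with probability at least $1-\gamma$.

The table is that of Claim 2 with $J=W$, $V=\mathcal P(DB)$ and $K=2^k$. So every simulator wins with probability at most $\Phi(\ell/2^k,\mu)$. Together with (1), this proves:

**Theorem 3. [Exact Release]** *For every $\mathrm{San}$ and $\mathcal C$ there are $\mathcal X$ and $\mathcal A$ with the following property. For every $\mathcal D$ that satisfies Assumption 1 and for which $\mathrm{San}$ is exactly $k$-useful, the gap is at least*
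$$1-\gamma-\Phi(\ell/2^k,\mu)\ \ge\ 1-\gamma-\mu-0.6\sqrt{\ell/2^k}.$$

Part 1 of Theorem 1 follows. The second bound in (1) shows more when breaches are very hard to guess. If $\mu\le2^{-c\ell}$ for a constant $c>0$, the simulator wins with probability at most $(2^{-k}+1/\ell)/c$, so for large $\ell$ a constant number of bits already gives a gap close to $1-\gamma$.

### 2.3 Strategy when $w$ is released only approximately

Suppose now that $\mathrm{San}$ is $(k,\beta)$-useful. The adversary can no longer use $w$ as an address, but it can still pick $w$ out of a short list. Fix an integer $N\ge1$. The generator proceeds as follows:

- It chooses $J$ uniformly from $\{1,\dots,N\}$ and sets $DB_J=DB$.
- For $j\ne J$ it draws $DB_j$ independently from $\mathcal D$.
- It outputs the list of pairs $(w_j,y_j)=(w(DB_j),\mathcal P(DB_j))$, for $j=1,\dots,N$.

The adversary runs the analyst to obtain an answer $a$. It finds the first $j$ such that $a$ is accurate for $w_j$, and outputs $y_j$. If there is no such $j$, it outputs $0^\ell$.

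The adversary wins unless $DB$ has no breach, or $a$ is inaccurate for $w_J$, or $a$ is accurate for some $w_j$ with $j<J$. The first two events have probability at most $\gamma$ and $\beta$. Given $J$, the decoys are independent of $a$, so the third has probability at most $\mathbb E[J-1]\,2^{-k}=(N-1)2^{-k-1}$.

For the simulator, apply Claim 2 with $V=(w(DB),\mathcal P(DB))$ and $K=N$. It wins with probability at most $\Phi(\ell/N,\mu)$.

To balance the two losses, let $\delta=(\ell/2^k)^{1/3}$ and $N=\lceil\delta2^k\rceil=\lceil\ell/\delta^2\rceil$. Then $(N-1)2^{-k-1}\le\delta/2$, and (1) gives $\Phi(\ell/N,\mu)\le\mu+0.6\,\delta$. We have proved:

**Theorem 4. [Approximate Release]** *For every $\mathrm{San}$, $\mathcal C$, notion of accuracy and $N\ge1$ there are $\mathcal X$ and $\mathcal A$ with the following property. For every $\mathcal D$ that satisfies Assumption 1 and for which $\mathrm{San}$ is $(k,\beta)$-useful, the gap is at least*
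$$1-\beta-\gamma-(N-1)2^{-k-1}-\Phi(\ell/N,\mu).$$
*For $N=\lceil\ell^{1/3}2^{2k/3}\rceil$ this is at least $1-\beta-\gamma-\mu-1.1\,(\ell/2^k)^{1/3}$.*

Part 2 of Theorem 1 follows by taking $N=\lceil\ell/\varepsilon^2\rceil$, for which the two losses are at most $\varepsilon/4$ and $0.6\,\varepsilon$.

#### 2.3.1 Comments

**Comparison with fuzzy extractors:** In [7, Theorem 4] the released vector $W'$ is within Hamming distance $t/2$ of $W$ and has min-entropy at least $k'+3\ell$. One also assumes a fuzzy extractor with a $k'$-bit public string, for sources of min-entropy $m\le k'+\ell$. On any such source its $\ell$-bit key is $\varepsilon$-close to uniform given the public string. The key can always be recovered from the public string and any vector within distance $t$ of the input. The loss in the gap is $\rho=\varepsilon+2^{-\ell}$, and we may assume $\rho<1$.

These hypotheses are much stronger than ours. Let a ball of radius $t$ have $B$ points. Some source of min-entropy at least $m$ gives the ball mass $\min(1,B2^{-m})$. Running recovery from the center of the ball finds the key with at least that probability, and security bounds that probability by $\rho$. Hence $B\le\rho2^m$. A fixed answer within $t/2$ of $W$ is within $t$ of $W'$, which has probability at most $B2^{-k'-3\ell}\le\rho2^{-2\ell}$.

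So the hypotheses of [7] imply $(k,0)$-usefulness with $k=2\ell+\log(1/\rho)$. With that much entropy, our loss is at most $\rho$ whenever $\rho\ge1.2\sqrt\ell\,2^{-\ell}$. In the remaining range it is at most $1.1\,\ell^{1/3}\rho$, and both losses are exponentially small in $\ell$.

**A single noisy count:** Let $w$ count how many of $n$ independent rows have a property of probability $1/2$. Release $w$ with Laplace noise of scale $1/\alpha$, which is $\alpha$-differentially private [6]. With probability $1-\beta$ the error is at most $t=\ln(1/\beta)/\alpha$. No value of $W$ has probability above $1/\sqrt n$, so we may take $2^{-k}=(2t+1)/\sqrt n$. For fixed $\alpha$ and $\beta$, Theorem 4 gives a gap of at least $1-\beta-\gamma-\mu-o(1)$ whenever $\ell=o(\sqrt n)$. A pad extracted from this count could cover only $O(\log n)$ bits.

**Complexity:** As in [7], our adversaries use neither $\mathcal D$ nor $\mathcal C$. The attack of Section 2.3 needs only $\lceil\ell/\varepsilon^2\rceil$ entries. It is efficient if one can efficiently sample $\mathcal D$, compute $w$ and $\mathcal P$, run the analyst, and test accuracy. The generator of [7] does not need to sample $\mathcal D$. The table of Section 2.2 can be exponentially long in $\kappa$.

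**Short auxiliary information:** If $\mathcal A$ may depend on $\mathcal D$ and $\mathcal C$, either table can be compressed to about one entry, by the encoding used in honey encryption [10]. Let entries have $b$ bits, so that $b=\ell$ or $b=\kappa+\ell$. Fix $0<\eta<1$ and put $L=b+\lceil\log(1/\eta)\rceil$.

For each $j$, divide $[0,1)$ into intervals whose lengths are the probabilities of $Q_j$. The generator picks a uniform point in the interval of $V$ in the $J$th division, and lets $V'$ be its first $L$ bits. Given $J$, the string $V'$ is uniform. Using public independent uniform strings $h_j\in\{0,1\}^L$, the generator outputs $z=V'\oplus h_J$.

The adversary rebuilds entry $j$ by extending $z\oplus h_j$ with random bits and locating the resulting point in the $j$th division. The decoys have exactly their former distribution. The true entry is wrong with probability at most $2^{b-L}\le\eta$, since fewer than $2^b$ of the $2^L$ cells are split by the division.

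The simulator's view is equivalent to the table $(z\oplus h_j)_j$ together with $z$, and $z$ is independent of the pair formed by that table and $DB$. Thus Claim 2 applies with $V'$ in place of $V$. By averaging, some fixed choice of the $h_j$ achieves the bounds of Theorems 3 and 4, less $\eta$, with $L$ bits of auxiliary information.

**Breaches of unbounded length:** In Theorem 4, Assumption 1(1) can be replaced by a bound $r\ge1$ on the VC dimension of the sets $\{DB: y\text{ is a breach for }DB\}$. Even a simulator shown $DB_1,\dots,DB_N$ wins with probability at most the expected largest empirical frequency of such a set. For $N$ independent samples, the expected largest deviation of these frequencies from their means is $O(\sqrt{r/N})$ [3, Chapters 3–4]. With $N=\lceil r^{1/3}2^{2k/3}\rceil$, the gap is therefore at least $1-\beta-\gamma-\mu-O((r/2^k)^{1/3})$.

## 3 The Limits of Auxiliary Information

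We now build instances in which no generator and no adversary can do much better. Each instance also satisfies the stronger condition of [7]: without auxiliary information, even a party with access to $\mathrm{San}$ wins with probability at most $\mu$. Write $[n]=\{1,\dots,n\}$.

### 3.1 Breaches from a covering code

We need one breach to be able to imitate many others at once.

**Claim 5.** *Let $q\ge2$, $M\ge4$ and $1\le N\le M$ be integers, let $v\in[1/q,1]$, and let $m$ be an integer with*
$$m\ge N\,d(v\|1/q)+4\log M+\log q+2.$$
*There is a list of $2^m$ words $c:[M]\to[q]$, including the $q$ constant words, with the following property. For every $L\subseteq[M]$ of size $N$ and every $a:L\to[q]$, some distribution on the list satisfies*
$$\Pr[c(u)=a(u)]\ge v-\tfrac2N\quad(u\in L),\qquad \Pr[c(u)=x]\ge\tfrac1q-\tfrac1N\quad(u\notin L,\ x\in[q]).$$

*Proof.* Take the constant words and $n=2^m-q$ independent uniform words. Fix $(L,a)$, and call a word *good* if it agrees with $a$ on at least $t=\lfloor vN\rfloor$ points of $L$. A uniform word is good with probability
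$$P\ge2^{-Nd(v\|1/q)}/(N+1).$$
Indeed, if $t\ge N/q$, the probability of exactly $t$ agreements is at least $2^{-Nd(t/N\|1/q)}/(N+1)$ [1, Theorem 11.1.4], and $d(t/N\|1/q)\le d(v\|1/q)$. If $t<N/q$, then $t$ is at most the mode $\lfloor(N+1)/q\rfloor$ of the number of agreements, so $P\ge1/(N+1)$.

Put $r=qM^3$. The expected number of good words among the $n$ is $nP\ge q(4M^4-1)/(M+1)\ge2r$. By the Chernoff bound, there are fewer than $r$ with probability at most $e^{-r/4}$.

When there are at least $r$, use the uniform distribution on the first $r$. Given which words are good, these are independent uniform good words. By symmetry, a uniform good word agrees with $a$ at a given $u\in L$ with probability at least $t/N\ge v-1/N$. Outside $L$ it is uniform. By Hoeffding's inequality, each of the at most $qM$ required inequalities fails with probability at most $e^{-2r/N^2}$.

Both exponentials are at most $e^{-2r/M^2}=e^{-2qM}$. There are at most $(q+1)^M$ pairs $(L,a)$. The total failure probability is therefore at most
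$$(q+1)^M(qM+1)e^{-2qM}\le\big((q+1)e^{-q}\big)^{2M}<1.\qquad\square$$

### 3.2 Strategy for $\mathcal A^*$ when $w$ is released exactly

Let $k,q\ge2$ be integers and $K=2^k$. The database is a uniform pair $(u,x)\in[K]\times[q]$. The utility vector is $u$, and $\mathrm{San}$ publishes it. Take a list of words $c_y:[K]\to[q]$, indexed by $y\in\{0,1\}^\ell$, that includes the constant words. Declare $y$ a breach when $c_y(u)=x$.

The mechanism is exactly $k$-useful, and every database has a breach. Since $x$ is independent of $u$, no party without auxiliary information wins with probability above $1/q$.

Fix any $\mathcal X$ and $\mathcal A$. We may assume $\mathcal A$ always outputs $\ell$ bits. Given $z$, the simulator runs $\mathcal A$ once for each possible published value $j\in[K]$, obtains a string $y_j$, and sets $a(j)=c_{y_j}(j)$. The run with $j=u$ is distributed as the real one, so
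$$\Pr[a(u)=x]=\Pr[\mathcal A\text{ wins}].$$

If $2^\ell\ge q^K$, let the list contain every word. The simulator outputs an index of $a$ and does as well as $\mathcal A$.

For a bound at other values of $\ell$, take the list of Claim 5 with $m=\ell$, $M=N=K$, and $v$ as large as the claim permits. The simulator draws a word from the distribution for $([K],a)$ and outputs its index. Whatever $a$ and the database are, this word agrees with $a$ at $u$ with probability at least $v-2/K$. So the simulator wins with probability at least $(v-2/K)\Pr[\mathcal A\text{ wins}]$, and the gap is at most $1-v+2/K$. This proves:

**Theorem 6. [Limit for Exact Release]** *Let $k,q\ge2$ and $\ell$ be integers, and put $\sigma=4k+\log q+2$. In each case below there is an exactly $k$-useful instance, satisfying Assumption 1 with $\gamma=0$ and $\mu=1/q$, in which the stated bound holds for all $\mathcal X$ and $\mathcal A$.*

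1. *If $\ell\ge2^k\log q$, the gap is at most $0$.*
2. *If $\ell\ge\sigma$, the gap is at most $1-\Phi\big((\ell-\sigma)/2^k,\,1/q\big)+2^{1-k}$.*

For $\ell\ge\log q$, let $G(\ell,k,q)$ be the infimum of the best achievable gap over all exactly $k$-useful instances that satisfy Assumption 1 with $\gamma=0$ and $\mu=1/q$.

**Corollary 7.** *For integers $k,q\ge2$ and $\ell\ge\log q$:*

1. *$G(\ell,k,q)>0$ if and only if $\ell<2^k\log q$.*
2. *If $q$ is fixed, $k\to\infty$ and $\ell/2^k\to R>0$, then $G(\ell,k,q)\to1-\Phi(R,1/q)$.*
3. *If $8k+6\le\ell\le2^k$, then $\frac12-0.6\sqrt{\ell/2^k}\le G(\ell,k,2)\le\frac12-\frac14\sqrt{\ell/2^k}$.*

*Proof.* Parts 1 and 2, and the lower bound in Part 3, follow from Theorems 3 and 6 and the properties of $\Phi$ noted after Definition 2. For the upper bound in Part 3, recall that the binary entropy of $p$ is at least $4p(1-p)$. Equivalently,
$$d(\tfrac12+\theta\,\|\,\tfrac12)\le4\theta^2\qquad(0\le\theta\le\tfrac12).\tag{2}$$
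Put $R=\ell/2^k\le1$. Here $\sigma=4k+3\le\ell/2$, so (2) gives $\Phi((\ell-\sigma)/2^k,\frac12)\ge\frac12+\sqrt{R/8}$. Also $2^{1-k}=2R/\ell\le0.1\sqrt R$, because $\ell\ge22$. Finally, $1/\sqrt8-0.1>1/4$. □

The first instance also explains Assumption 1(1). Take $q=2^b$, and let $\mathcal C$ accept, in addition, the $b$-bit string $x$. Each such string is equivalent to a constant word, so the gap is still at most $0$. Yet every database now has a $b$-bit breach, $\mu=2^{-b}$, and $k$ is arbitrary. Thus no entropy bound in terms of the *shortest* breach alone can imply a positive gap.

### 3.3 Strategy for $\mathcal A^*$ when $w$ is released only approximately

The attack of Section 2.3 faces a trade-off. A short list helps the simulator, and a long list confuses the adversary. We now force this trade-off on every generator.

Let $k\ge1$ and $\ell$ be integers with $8k+24\le\ell\le2^k$. This implies $k\ge7$ and $\ell\ge80$. Set
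$$\theta=\tfrac14(\ell/2^k)^{1/3},\qquad M=2^{k+2},\qquad N=\lceil\theta M\rceil.$$
Then $\theta\le1/4$ and $\theta M\ge1$, so $N\le2\theta M\le M$. Also $\theta N\ge\theta^2M\ge\ell/4\ge20$. By (2),
$$N\,d(\tfrac12+\theta\,\|\,\tfrac12)\le8\theta^3M=\ell/2.$$
Since $\ell-1\ge\ell/2+4k+11$, Claim 5 supplies a list of $2^{\ell-1}$ words $c:[M]\to\{0,1\}$ for $v=\frac12+\theta$.

**The instance.** The database is a uniform triple $(u,x,b)\in[M]\times\{0,1\}\times\{0,1\}$. An $\ell$-bit string encodes a bit $b'$ and a word $c$ of the list. It is a breach when $b'=b$ and $c(u)=x$.

The utility vector is the $u$th Hadamard codeword $H_u$, of length $\kappa=M$. Distinct codewords differ in exactly $\kappa/2$ positions. An answer is accurate if it is within Hamming distance $\kappa/4$ of the utility vector.

The mechanism draws an independent uniform $u'\in[M]$. If $u'=u$, it publishes $H_u$. Otherwise it publishes a vector at distance $\kappa/4$ from both $H_u$ and $H_{u'}$, chosen as a function of the unordered pair $\{u,u'\}$.

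The answer is always accurate. To bound the chance of guessing, view bit vectors as $\pm1$ vectors scaled to unit length. The codewords are then orthonormal, and accuracy means an inner product of at least $1/2$. By Bessel's inequality, a fixed answer is accurate for at most $4$ of the $M$ codewords. Hence $\mathrm{San}$ is $(k,0)$-useful.

The constant words give $\gamma=0$. The pair $(x,b)$ is independent of $(u,u')$, so we may take $\mu=1/4$, even against a party with access to $\mathrm{San}$.

**Four inequalities.** Fix any $\mathcal X$ and $\mathcal A$, and condition on a value $z$ of the auxiliary information. Let $\pi(u,x,b)$ be the conditional distribution of the database. Let $f$ be the conditional probability that $\mathcal A$ loses, and $s$ the conditional probability that the best simulator wins. We will show that
$$f+s\ge\tfrac14+\tfrac\theta{24}.\tag{3}$$

Put $\pi_b(u)=\pi(u,0,b)+\pi(u,1,b)$, and write $\pi_b(S)=\sum_{u\in S}\pi_b(u)$. Let $L_b$ consist of $N$ points with the largest values of $\pi_b$. Define
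$$h=\pi_0(L_0)+\pi_1(L_1),\qquad g=\sum_{u,b}\min_x\pi(u,x,b).$$

First, the simulator can output the likelier value of $b$ with a random constant word. Thus
$$s\ge\tfrac12\max_b\pi_b([M])\ge\tfrac14.\tag{4}$$

Second, a winning output determines $x$ from $u$. Even given $(z,u,b,u')$, every guess at $x$ errs with probability at least $g$. Thus
$$f\ge g.\tag{5}$$

Third, consider a simulator that picks $b'$ uniformly. For $u\in L_{b'}$ it lets $a(u)$ be a value of $x$ maximizing $\pi(u,x,b')$. It outputs $b'$ with a word $c$ drawn from the distribution of Claim 5 for $(L_{b'},a)$. Given $b'$, a point $u\in L_{b'}$ contributes
$$\tfrac12\pi_{b'}(u)+\Big(\Pr[c(u)=a(u)]-\tfrac12\Big)\Big(\pi_{b'}(u)-2\min_x\pi(u,x,b')\Big)$$
to the probability of winning. This is at least
$$\big(\tfrac12-\tfrac2N\big)\pi_{b'}(u)+\theta\Big(\pi_{b'}(u)-2\min_x\pi(u,x,b')\Big).$$
A point $u\notin L_{b'}$ contributes at least $(\frac12-\frac1N)\pi_{b'}(u)$. Summing over $u$ and averaging over $b'$ gives
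$$s\ge\tfrac14+\tfrac\theta2(h-2g)-\tfrac1N.\tag{6}$$

Fourth, a winning adversary must guess $b$ from the unordered pair $\{u,u'\}$. Given $z$, the point $u'$ is still uniform and independent of the database. A pair $\{i,j\}$ with $i\ne j$ therefore occurs together with the bit $b$ with probability $(\pi_b(i)+\pi_b(j))/M$. For $i=j$ the probability is $\pi_b(i)/M$. Writing the error of the best guess as a sum over ordered pairs, we get
$$f\ge\frac1{2M}\sum_{i,j}\min_b\big(\pi_b(i)+\pi_b(j)\big)\ge\frac1{2M}\sum_{i,j}\min\big(\pi_0(i),\pi_1(j)\big).$$
Suppose the $N$th largest value of $\pi_0$ is at least the $N$th largest value of $\pi_1$; the other case is symmetric. Then $\pi_0(i)\ge\pi_1(j)$ for all $i\in L_0$ and $j\notin L_1$. Keeping only those terms gives
$$f\ge\frac N{2M}\min_b\pi_b([M]\setminus L_b)\ge\frac\theta2\min_b\pi_b([M]\setminus L_b).\tag{7}$$

**Combining the inequalities.** There are three cases.

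- If $h\ge1/4$, then (5), (6) and $1/N\le\theta/20$ give $f+s\ge\frac14+\frac\theta8-\frac\theta{20}+(1-\theta)g$.
- If $\pi_b([M])\ge2/3$ for some $b$, then (4) gives $s\ge1/3$.
- Otherwise $\pi_b([M]\setminus L_b)\ge\frac13-\frac14=\frac1{12}$ for both $b$. Then (7) gives $f\ge\theta/24$, and (4) gives $s\ge1/4$.

In every case (3) holds. The gap equals $1-\mathbb E_z[f+s]$, so we have proved:

**Theorem 8. [Limit for Approximate Release]** *Let $k\ge1$ and $\ell$ be integers with $8k+24\le\ell\le2^k$. There is an instance satisfying Assumption 1 with $\gamma=0$ and $\mu=1/4$, which is $(k,0)$-useful for accuracy within Hamming distance $\kappa/4$, and in which every $\mathcal X$ and $\mathcal A$ have gap at most*
$$1-\mu-\tfrac1{96}\,(\ell/2^k)^{1/3}.$$

Padding the vectors with zeros gives the same result for radius $\kappa/c$, for any integer $c\ge4$.

It remains to deduce the last sentence of Theorem 1. Let $2^{-\ell/30}\le\varepsilon\le2^{-7}$. For exact release take $k=\lfloor\log\ell+2\log(1/\varepsilon)\rfloor-5$. For approximate release take $k=\lfloor\log\ell+3\log(1/\varepsilon)\rfloor-20$. Each is within $22$ of the corresponding bound in Theorem 1. In both cases $\ell\le2^k$, and $8k+24\le8\log\ell+0.8\,\ell\le\ell$ for large $\ell$. By Corollary 7(3) and Theorem 8, there are instances whose best gap falls short of $1-\mu$ by at least $2^{5/2}\varepsilon/4$ and $2^{20/3}\varepsilon/96$, respectively. Both quantities exceed $\varepsilon$. This completes the proof of Theorem 1.

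## 4 Discussion

The saving over a one-time pad comes from asking less of the auxiliary information. A table of decoys may reveal a great deal about the database, since it can narrow it to a short list. The simulator nevertheless gains little, because it must commit to one of $2^\ell$ strings. The relevant comparison is thus between $\ell$ and the *number* of possibilities that the mechanism can tell apart, and the entropy is only the logarithm of that number.

For exact release, Corollary 7 gives the whole limiting trade-off when $\gamma=0$ and $1/\mu$ is an integer. For approximate release we have determined the order of the worst-case loss, using an example with $\mu=1/4$. The exact trade-off in that case, and its dependence on $\mu$ as $\mu\to0$, remain open.

## References

[1] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd edition, Wiley, 2006.

[2] T. Dalenius, Towards a methodology for statistical disclosure control, *Statistisk Tidskrift* 15, 1977, pp. 429–444.

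[3] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*, Springer, 2001.

[4] Y. Dodis, L. Reyzin and A. Smith, Fuzzy extractors: How to generate strong keys from biometrics and other noisy data, EUROCRYPT 2004, pp. 523–540.

[5] C. Dwork, Differential privacy, ICALP 2006, pp. 1–12.

[6] C. Dwork, F. McSherry, K. Nissim and A. Smith, Calibrating noise to sensitivity in private data analysis, TCC 2006, pp. 265–284.

[7] C. Dwork and M. Naor, On the difficulties of disclosure prevention in statistical databases or the case for differential privacy, *Journal of Privacy and Confidentiality* 2(1), 2010, pp. 93–107. Numbering and parameters here refer to the manuscript of August 31, 2008.

[8] B. Fuller, L. Reyzin and A. Smith, When are fuzzy extractors possible?, ASIACRYPT 2016.

[9] J. Jaeger, T. Ristenpart and Q. Tang, Honey encryption beyond message recovery security, EUROCRYPT 2016.

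[10] A. Juels and T. Ristenpart, Honey encryption: Security beyond the brute-force bound, EUROCRYPT 2014.

[11] A. Juels and R. L. Rivest, Honeywords: Making password-cracking detectable, ACM CCS 2013.

[12] D. Kifer and A. Machanavajjhala, No free lunch in data privacy, SIGMOD 2011.

[13] X. Li, Q. Tang and Z. Zhang, Fooling an unbounded adversary with a short key, repeatedly: The honey encryption perspective, ITC 2021.

[14] I. Newman, Private vs. common random bits in communication complexity, *Information Processing Letters* 39(2), 1991, pp. 67–71.

[15] A. Russell and H. Wang, How to fool an unbounded adversary with a short key, EUROCRYPT 2002, pp. 133–148.

[16] S. Saeidian, G. Cervia, T. J. Oechtering and M. Skoglund, Rethinking disclosure prevention with pointwise maximal leakage, arXiv:2303.07782.

[17] C. Schieler and P. Cuff, Secrecy is cheap if the adversary must reconstruct, ISIT 2012; arXiv:1205.3853.
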